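# Minimax Estimation of the Error Variance at Every Noise Level in Univariate Random-Design Regression

Claude

*Autonomous unpublished manuscript*

Ruppert, Sheather, and Wand derived the mean squared error of a local least squares variance estimator for a fixed noise level, and they speculated that the estimator has optimality properties. In this article we ask what relative accuracy is possible when the noise is allowed to be small. We consider a univariate random design with an unknown, positive Lipschitz density and errors with a bounded standardized fourth moment. The $(p+1)$th derivative of the mean, $p\ge1$, obeys a known $L_4$ bound. For relative squared error truncated at 1, we find the minimax risk at every noise level, up to constant factors. It has three regimes, and the last involves the $p$th power of a logarithm. A single estimator, built from interpolation residuals with signed weights, attains this risk without knowledge of the noise level. We also find the best rate for nonnegative quadratic estimators, which include local least squares estimators whose bandwidth does not depend on the responses. They are suboptimal whenever the minimax risk tends to zero more slowly than $1/n$.

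KEY WORDS: Divided difference; Higher-order kernel; Local polynomial fitting; Minimax rate; Nonparametric regression; Relative error.

## 1. INTRODUCTION

An estimate of the error variance $\sigma^2$ is an ingredient of many procedures in nonparametric regression. Plug-in bandwidths and standard errors are proportional to powers of $\sigma$, so it is the relative error of the estimate that matters. Relative and absolute error are equivalent when $\sigma$ is fixed. They differ for very precise data, where even a small amount of signal left in the residuals can exceed the noise.

Ruppert, Sheather, and Wand (1995; hereafter RSW) extended the variance estimator of Hall and Marron (1990) to local polynomial fits of degree $p$. Their expansion of its mean squared error (MSE) has a parametric term and a correction. At their optimal bandwidth the correction is negligible for fixed $\sigma$, but it grows relative to $\sigma^4$ as $\sigma$ decreases. It overtakes the parametric term just as that bandwidth falls to the typical spacing of the design, where the expansion ceases to apply. Does the formula nevertheless describe the accuracy attainable at smaller noise levels? If so, how far down does it hold, and does local least squares attain it?

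We answer these questions for a univariate random design with a positive Lipschitz density, errors with four moments, and a known bound on the $(p+1)$th derivative of the mean, $p\ge1$. Accuracy is measured by relative squared error truncated at 1. The formula gives the minimax rate over a further range of noise levels. It then fails, and a slower rate takes over. In neither range does local least squares attain the minimax rate with a bandwidth chosen independently of the responses.

Existing minimax theory concerns absolute error. Shen, Gao, Witten, and Han (2020) found the MSE rate $\max(n^{-1},n^{-8s/(4s+1)})$ for a univariate random design and a mean of smoothness $s$. For rough designs in dimension $d>4s$, with $s>1$, Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins, and Wang (2026) attained $n^{-4(s+1)/(d+4)}$, and the former proved that this exponent is optimal. In our setting the absolute minimax rate is $n^{-1}$, which says nothing about relative error once $\sigma^2<n^{-1/2}$. Both of the transitions found here occur far below that level.

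Our estimator draws on several earlier ideas. Interpolation residuals go back to Gasser, Sroka, and Jennen-Steinmetz (1986), and close pairs of design points were used by Müller, Schick, and Wefelmeyer (2003). The two 2026 articles correct a close pair for the local trend using more distant observations. Tong and Wang (2005) extrapolated squared differences to lag zero. The doubling of smoothness in quadratic functionals is familiar from Bickel and Ritov (1988) and Giné and Nickl (2008), and the benefit of a smooth design density from Robins, Li, Tchetgen, and van der Vaart (2008). The new elements are a weighting of residuals over many scales at once, according to a product of distances, and a matching lower bound.

Section 2 sets out the problem. Section 3 introduces the estimator, and Section 4 gives a rule for its smoothing parameters. Section 5 contains the minimax theory, Section 6 the comparison with local least squares, and Section 7 conclusions. Proofs are in the Appendix.

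## 2. VARIANCE ESTIMATION WHEN THE NOISE IS SMALL

Suppose that

$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are independent with density $f$ on $[0,1]$. The $\varepsilon_i$ are independent and identically distributed, are independent of the $X_i$, and have mean 0 and variance 1. Fix an integer $p\ge1$ and a constant $\kappa\ge3$, and put $s=p+1$. Let $\mathcal P(L)$ be the class of models in which

1. $\kappa^{-1}\le f\le\kappa$ and $|f(x)-f(y)|\le\kappa|x-y|$;
2. $E\varepsilon_i^4\le\kappa$;
3. $m^{(p)}$ is absolutely continuous and $\int_0^1|m^{(s)}|^4\le L^4$.

Lower bounds will be proved over the subclass $\mathcal P_0(L)$ in which the design is uniform, the errors are normal, and $\sup|m^{(s)}|\le L$. The risk of an estimator is

$$\mathcal R(\hat\sigma^2)=E\min\{1,(\hat\sigma^2/\sigma^2-1)^2\},$$

with the expectation taken over both design and errors. Throughout, $n\ge n_0$. The positive constants $n_0$, $c$, and $C$ depend only on $p$, $\kappa$, and the functions $K$ and $\varphi$ of Section 3. We write $\asymp$ for equality up to such constants.

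Interpolating $m$ from points at spacing $1/n$ leaves an error of order $Ln^{-s}$. A natural measure of the noise is therefore

$$\tau=\sigma n^{s}/L .$$

If $\mathbf S_\lambda$ is the smoother matrix of the degree $p$ local least squares fit with bandwidth $\lambda$, then the RSW estimator is

$$\hat\sigma_p^2(\lambda)=\frac{\|(\mathbf I-\mathbf S_\lambda)\mathbf Y\|^2}{\operatorname{tr}\{(\mathbf I-\mathbf S_\lambda)^T(\mathbf I-\mathbf S_\lambda)\}}. \tag{1}$$

For odd $p$ and $\int (m^{(s)})^2f\asymp L^2$, their formulas (7) and (8) give a conditional relative MSE of order $n^{-1}+(n^2\lambda)^{-1}+L^4\lambda^{4s}/\sigma^4$. Minimization leads to $n\lambda\asymp(\tau^4/n)^{1/(4p+5)}$ and to the value

$$n^{-1}+n^{-1}(n/\tau^4)^{1/(4p+5)}. \tag{2}$$

The expansion assumes that $n\lambda\to\infty$. For $\tau\le n^{1/4}$, then, (2) is only a formal extrapolation.

## 3. A VARIANCE ESTIMATOR BASED ON INTERPOLATION RESIDUALS

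Put $Z_i=nX_i$, so that typical spacings are of order 1. For an ordered tuple $T=(i_0,\dots,i_p,j)$ of distinct indices, write

$$z=Z_{i_0},\qquad v_l=Z_{i_l}-z,\qquad u=Z_j-z .$$

Let $\ell_0,\dots,\ell_p$ be the Lagrange polynomials for the nodes $0=v_0,v_1,\dots,v_p$, and define

$$D_T=Y_j-\sum_{l=0}^p\ell_l(u)Y_{i_l},\qquad q_T=1+\sum_{l=0}^p\ell_l(u)^2 .$$

Given the design, $D_T$ has variance $\sigma^2q_T$. Its mean is a divided difference of the mean function multiplied by $u\prod_{l\ge1}(u-v_l)$. This suggests judging a tuple by the product $|u|v_1\cdots v_p$ rather than by its diameter.

We use two smoothing parameters, $b$ and $\delta$, subject to

$$0<b\le2^{-p},\qquad 0<\delta\le b^{s}. \tag{3}$$

Let $\mathcal V$ be the set of $v=(v_1,\dots,v_p)$ with $v_1\ge b$, $v_p\le1$, and $v_{l+1}\ge2v_l$ for $1\le l<p$. Fix an infinitely differentiable function $\varphi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{k\in\mathbb Z}\varphi(z-k)^2=1$. The taper $\chi(z)=\sum_{k=2}^{n-2}\varphi(z-k)^2$ then equals 1 on $[2,n-2]$.

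Finally, let $K$ be a bounded function supported on $[-1,1]$ with

$$\int K=1,\qquad\int x^kK(x)\,dx=0,\quad k=1,\dots,2p+1. \tag{4}$$

For $p=1$, one may take $K(x)=\frac38(3-5x^2)$ on $[-1,1]$. The estimator is

$$\tilde\sigma^2(b,\delta)=\nu^{-1}\sum_TW_TD_T^2,\qquad \nu=\sum_TW_Tq_T,$$

where

$$W_T=\chi(z)\,1_{\{v\in\mathcal V\}}\,K(uv_1\cdots v_p/\delta).$$

If $\nu\le0$, we use the sample variance of the $Y_i$ instead. When $\nu>0$, the estimator shares with (1) the property of being conditionally unbiased for polynomial means of degree $p$.

The effective number of residuals is

$$N=n\delta\log^p(1/b).$$

The logarithm counts the scales on which $v_1,\dots,v_p$ can lie.

**Proposition 1.** *Assume (3) and (4). For every model in $\mathcal P(L)$ and every $\sigma>0$, there is an event $\Omega$ with $P(\Omega^c)\le C/N$ such that*

$$E\left[\left\{\frac{\tilde\sigma^2(b,\delta)}{\sigma^2}-1\right\}^21_\Omega\right]\le C\left\{\frac{1+\delta^4/\tau^4}{N}+\frac{\delta^{4s}\,b^{-2p(2s+1)}}{\tau^4}\right\}. \tag{5}$$

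*If $K$ is instead the uniform density on $[-1,1]$, then the same holds with the last term replaced by $\delta^4/\tau^4$.*

## 4. A SOLVE-THE-EQUATION RULE

Put $\tau_*=n^{-1/(4p+1)}$. For a trial value $t\in(0,n^{1/4}]$ of $\tau$, define

$$
\begin{aligned}
b(t)&=2^{-p}, & \delta(t)&=2^{-ps}(t^4/n)^{1/(4p+5)}, && t\ge\tau_*,\\
b(t)&=2^{-p}(t/\tau_*)^{1/(2p+3)}, & \delta(t)&=2^{-ps}t, && t<\tau_* .
\end{aligned}
\tag{6}
$$

These choices satisfy (3), and $\delta(t)\le t$. Because $\tau$ is unknown, we look for a trial value that roughly agrees with the estimate it produces.

- The solve-the-equation variance estimator $\tilde\sigma^2_{\rm STE}$
  1. Take in decreasing order those values $t=2^{-k}n^{1/4}$, $k=0,1,\dots$, that are at least $n^{-2}$.
  2. Using a kernel that satisfies (4), stop at the first $t$ for which $\tilde\sigma^2\{b(t),\delta(t)\}\ge(Lt/n^s)^2$.
  3. Report that estimate, or 0 if no $t$ qualifies.

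The expected number of tuples of diameter at most 2 on the $Z$ scale is $O(n)$. The rule can therefore be computed in expected time $O(n\log n)$.

## 5. THEORETICAL PERFORMANCE

Define the continuous function

$$
r_n(\tau)=
\begin{cases}
n^{-1}, & \tau\ge n^{1/4},\\[2pt]
n^{-1}(n/\tau^4)^{1/(4p+5)}, & \tau_*\le\tau< n^{1/4},\\[2pt]
\{n\tau\log^p(e\tau_*/\tau)\}^{-1}, & 0<\tau<\tau_* .
\end{cases}
\tag{7}
$$

**Theorem 1.** *For every model in $\mathcal P(L)$ and every $\sigma>0$,*

$$\mathcal R(\tilde\sigma^2_{\rm STE})\le C\min\{1,r_n(\tau)\}.$$

This cannot be improved, even if $\sigma$ is known to within a factor of 2.

**Theorem 2.** *Let $\sigma_0>0$ and $\tau_0=\sigma_0n^s/L$. Then*

$$\inf_{\hat\sigma^2}\ \sup_{\mathcal P_0(L),\ \sigma_0\le\sigma\le2\sigma_0}\mathcal R(\hat\sigma^2)\ge c\min\{1,r_n(\tau_0)\},$$

*where the infimum is over all estimators.*

Thus the extrapolation (2) is the minimax rate down to $\tau=\tau_*$. It is too optimistic when $\tau/\tau_*\to0$ and (2) tends to zero. Knowing the design density, the error distribution, or the order of magnitude of $\sigma$ does not improve the worst-case rate.

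The two nonparametric regimes have different causes. In the middle regime, oscillations of $m$ finer than the typical spacing imitate noise, and only close pairs can expose them. In the last regime the main obstacle is that the slope of $m$ at a close pair cannot be learned precisely from its neighbors. The remaining uncertainty conceals the noise in all but the most favorable configurations. The range in which $r_n(\tau)\to0$ ends at $\tau\asymp1/(n\log^pn)$.

## 6. COMPARISON WITH LOCAL LEAST SQUARES

Call an estimator *nonnegative quadratic* if it equals $\mathbf Y^T\mathbf A\mathbf Y$, where $\mathbf A$ is nonnegative definite, has trace 1, and may depend on the design but not on the responses. This class contains the estimators of Rice (1984) and Gasser et al. (1986). It also contains (1), whenever that is defined, for any degree, kernel, and bandwidth chosen without reference to $\mathbf Y$. Put

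$$
r_n^+(\tau)=
\begin{cases}
n^{-1}, & \tau\ge n^{1/4},\\
\{n\tau\log^p(en/\tau^4)\}^{-4/5}, & 0<\tau<n^{1/4}.
\end{cases}
$$

**Theorem 3.** *Let $\sigma_0>0$ and $\tau_0=\sigma_0n^s/L$. With the infimum taken over nonnegative quadratic estimators,*

$$\inf_{\hat\sigma^2}\ \sup_{\mathcal P(L),\ \sigma_0\le\sigma\le2\sigma_0}\mathcal R(\hat\sigma^2)\asymp\min\{1,r_n^+(\tau_0)\}.$$

*The same holds with $\mathcal P_0(L)$ in place of $\mathcal P(L)$.*

Apart from its logarithm, the second line of $r_n^+$ is $(L/\sigma)^{4/5}n^{-4(s+1)/5}$. The exponent of $n$ is that of Aronow and Lopatto (2026) and Dobriban et al. (2026), evaluated at $d=1$.

Suppose that $r_n(\tau)\to0$ and $nr_n(\tau)\to\infty$, so that $Q=n/\tau^4\to\infty$. There are three ranges to compare.

- For $\tau\ge\tau_*$, we have $r_n^+/r_n=Q^{1/5-1/(4p+5)}\log^{-4p/5}(eQ)$.
- For $n^{-1/2}<\tau<\tau_*$, the ratio is at least $c(n\tau)^{1/5}/\log^pn$.
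- For $\tau\le n^{-1/2}$, both logarithms are of order $\log(1/\tau)$, and $r_n^+\asymp r_n^{4/5}$.

In each case $\min(1,r_n^+)/r_n\to\infty$. Hence no nonnegative quadratic estimator is rate optimal along such a sequence. Table 1 displays the local linear case.

*Table 1. Orders of the Best Risk for $p=1$ and $\sigma=Ln^{-a}$*

| Range of $a$ | All estimators | Nonnegative quadratic estimators |
|---|---|---|
| $a\le7/4$ | $n^{-1}$ | $n^{-1}$ |
| $7/4<a\le11/5$ | $n^{-(16-4a)/9}$ | $(n^{3-a}\log n)^{-4/5}$ |
| $11/5<a\le3$ | $(n^{3-a}\log n)^{-1}$ | $(n^{3-a}\log n)^{-4/5}$ |
| $a>3$ | $1$ | $1$ |

## 7. CONCLUSION

The second-order term in the RSW expansion has a meaning beyond the conditions under which it was derived. Over $\mathcal P(L)$ it is the minimax relative risk for $n^{-1/(4p+1)}\le\tau\le n^{1/4}$, and (7) gives its replacement at smaller noise levels. A normalized residual sum of squares cannot attain these rates with a smoother fixed by the design, but signed weights can.

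Our results concern rates rather than constants, and we have not studied finite-sample performance. The rule of Section 4 requires $p$ and $L$. Adaptation to these quantities, noninteger smoothness, and multivariate designs are not treated here.

## APPENDIX: DERIVATION OF THE RISK BOUNDS

Multiply the responses by $n^s/L$ and keep the name $Y_i$. The model becomes $Y_i=M(Z_i)+\tau\varepsilon_i$, where $M(z)=n^sm(z/n)/L$, and the target becomes $\tau^2$. In $\mathcal P(L)$ we have $\int_0^n|M^{(s)}|^4\le n$. In $\mathcal P_0(L)$ the constraint is $\sup|M^{(s)}|\le1$.

### Proof of Proposition 1

*Preliminary bounds.* Put $\delta_v=\delta/(v_1\cdots v_p)$. If $W_T\ne0$, then $v\in\mathcal V$ and, by (3),

$$|u|\le\delta_v\le\delta b^{-p}\le b\le v_1 .$$

In logarithmic coordinates $\mathcal V$ is a simplex, so

$$\int_{\mathcal V}\delta_v\,dv=\frac{\delta}{p!}\{\log(1/b)-(p-1)\log2\}^p\asymp N/n. \tag{A.1}$$

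Also, $N\le Cn$ by (3).

For $v\in\mathcal V$ and $|u|\le v_1$, each factor $(u-v_k)/(v_l-v_k)$ of $\ell_l(u)$ is at most 4 in absolute value. Together with Markov's inequality for derivatives of polynomials, this gives

$$|\ell_l(u)|\le4^p,\qquad|\ell_l^{(j)}(u)|\le Cb^{-p}\quad\text{for all }j\ge0. \tag{A.2}$$

Let $B(z,u,v)=M(z+u)-\sum_l\ell_l(u)M(z+v_l)$. This equals $u\prod_{l\ge1}(u-v_l)$ times the divided difference of $M$ at the $s+1$ points. The first factor is at most $2^p\delta$ in absolute value when $|u|\le\delta_v$. By the Hermite–Genocchi formula, the second is $1/s!$ times an average of translates of $M^{(s)}$, with weights free of $z$. The Jensen and Cauchy–Schwarz inequalities therefore give, for $v\in\mathcal V$ and $|u|\le\delta_v$,

$$\int\chi B^4\,dz\le Cn\delta^4,\qquad\int\chi B^2\,dz\le Cn\delta^2. \tag{A.3}$$

*Means.* For any integrable function $g$ of the positions of a tuple,

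$$E\sum_Tg=\alpha_n\iiint gF\,dz\,du\,dv .$$

Here $\alpha_n=n(n-1)\cdots(n-s)/n^{s+1}\asymp1$, and $F$ is the product of the values of $f(\cdot/n)$ at the $s+1$ points.

Split $W_T$ according to the terms $\varphi(z-k)^2$ of $\chi$. On the support of the $k$th term, all points lie in $[k-2,k+2]$, and $|F-f_k|\le C/n$ with $f_k=f(k/n)^{s+1}$.

As a function of $u$, $q_T$ is a polynomial of degree at most $2p$ that equals 2 at the origin. Hence (4) gives $\int K(u/\delta_v)q_T\,du=2\delta_v$. Because $\int\varphi^2=1$,

$$E\nu=2\alpha_n\sum_kf_k\int_{\mathcal V}\delta_v\,dv+O(N/n)\asymp N. \tag{A.4}$$

Let $S=\sum_TW_T(D_T^2-\tau^2q_T)$, so that the estimation error is $S/\nu$ when $\nu>0$. Given the design, $D_T^2$ has mean $\tau^2q_T+B^2$. From (A.1) and (A.3),

$$ES=\alpha_n\sum_kf_k\int_{\mathcal V}\int K(u/\delta_v)G_{k,v}(u)\,du\,dv+O(N\delta^2/n), \tag{A.5}$$

where

$$G_{k,v}(u)=\int\varphi(z-k)^2B(z,u,v)^2\,dz .$$

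Note that $G_{k,v}(0)=0$. We next show that $G_{k,v}$ has $2s$ continuous derivatives.

Put $e_k^2=\int_{k-2}^{k+2}|M^{(s)}|^2$, so that $\sum_ke_k^2\le4n$. Let $\bar M$ be $M$ minus its Taylor polynomial of degree $p$ at $k$. Replacing $M$ by $\bar M$ leaves $B$ unchanged. The derivatives of $\bar M$ of orders $0,\dots,s$ have $L_2[k-2,k+2]$ norms at most $Ce_k$. Expanding the square gives

$$G_{k,v}(u)=\int\varphi(y-u-k)^2\bar M(y)^2\,dy-2\sum_l\ell_l(u)J_l(u)+P(u),$$

where $P$ is a polynomial of degree at most $2p<2s$, and

$$J_l(u)=\int g_l(z)\bar M(z+u)\,dz,\qquad g_l(z)=\varphi(z-k)^2\bar M(z+v_l).$$

The first integral may be differentiated through $\varphi$, and its derivative of order $2s$ is bounded by $Ce_k^2$. For $0\le i,j\le s$, integration by parts yields

$$J_l^{(i+j)}(u)=(-1)^i\int g_l^{(i)}(z)\bar M^{(j)}(z+u)\,dz .$$

This is bounded by $Ce_k^2$, and it is continuous because translation is continuous in $L_2$. By (A.2), $|G_{k,v}^{(2s)}(u)|\le Cb^{-p}e_k^2$ for $|u|\le b$. Taylor's theorem and (4) now give

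$$\left|\int K(u/\delta_v)G_{k,v}(u)\,du\right|\le C\delta_v^{2s+1}b^{-p}e_k^2\le C\delta_v\,\delta^{2s}b^{-p(2s+1)}e_k^2 .$$

Substituting in (A.5), we obtain

$$|ES|\le CN\{\delta^{2s}b^{-p(2s+1)}+\delta^2/n\}. \tag{A.6}$$

*Variances.* Let $g_T$ be a fixed function of the observations in $T$ that vanishes unless their $Z$ values have diameter at most 2. We claim that

$$\operatorname{var}\Big(\sum_Tg_T\Big)\le C\,E\sum_Tg_T^2. \tag{A.7}$$

Disjoint tuples are independent. Suppose that $T'$ has exactly $j\le s$ indices outside $T$. Given the observations in $T$, the probability that $T'$ has diameter at most 2 is at most $Cn^{-j}$, and the same holds with the roles reversed. Thus $E|g_Tg_{T'}|\le Cn^{-j}Eg_T^2$. By Cauchy–Schwarz, $(Eg_T)^2\le Cn^{-s}Eg_T^2$. Each $T$ has at most $Cn^j$ such partners $T'$, and summation proves (A.7).

Applying (A.7) with (A.1)–(A.3) and $E\varepsilon_i^4\le\kappa$ gives

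$$\operatorname{var}\nu\le CN,\qquad\operatorname{var}S\le CN(\tau^4+\delta^4).$$

Take $\Omega=\{\nu\ge E\nu/2\}$. Chebyshev's inequality and (A.4) give $P(\Omega^c)\le C/N$, and $E\{(S/\nu)^21_\Omega\}\le CN^{-2}ES^2$. Result (5) follows from (A.6), because $\delta^4/n^2\le C\delta^4/N$.

For the uniform kernel, $E\nu\asymp N$ follows directly from $1\le q_T\le C$ and (A.1). Moreover, $0\le ES\le CN\delta^2$ by (A.3), and the variance bounds are unchanged. This proves the last assertion. ∎

### Proof of Theorem 1

Write $\tilde\tau^2(t)$ for the rescaled estimator with parameters (6). In both cases of (6), $N\asymp1/r_n(t)$.

For $t\ge\tau_*$, we have $\delta^{4s}/t^4\asymp(n\delta)^{-1}\asymp r_n(t)$. For $t<\tau_*$,

$$\delta^{4s}b^{-2p(2s+1)}/t^4\asymp t^{4p}(\tau_*/t)^{2p}=(nt)^{-1}(t/\tau_*)^{2p+1}\le Cr_n(t).$$

Because $\delta\le t$, Proposition 1 provides events $\Omega_t$ with

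$$P(\Omega_t^c)\le Cr_n(t),\qquad E[\{\tilde\tau^2(t)-\tau^2\}^21_{\Omega_t}]\le Cr_n(t)(\tau^4+t^4). \tag{A.8}$$

For $t\le t'\le n^{1/4}$, formula (7) gives

$$t/t'\le r_n(t')/r_n(t)\le C(t/t')^{4/(4p+5)}. \tag{A.9}$$

To check the upper bound below $\tau_*$, use $\log(e\tau_*/t)\le\log(e\tau_*/t')\log(et'/t)$. The lower bound also holds for $t'>n^{1/4}$.

If $\tau\ge2n^{1/4}$, then (A.8) shows that the rule stops at its first value with probability at least $1-C/n$, and that the risk is at most $C/n$.

Suppose now that $\tau<2n^{1/4}$. We may assume that $r_n(\tau)\le1$, which implies $\tau\ge4n^{-2}$ for $n\ge n_0$. The grid then contains a point $t_1\in(\tau/4,\tau/2]$.

Stopping at a value $t\ge2\tau$ requires $\tilde\tau^2(t)-\tau^2\ge3t^2/4$. By (A.8), this has probability at most $Cr_n(t)$. By (A.9), these probabilities sum over the grid to at most $Cr_n(\tau)$. Passing $t_1$ without stopping requires $\tau^2-\tilde\tau^2(t_1)>3\tau^2/4$, which has probability at most $Cr_n(t_1)\le Cr_n(\tau)$.

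Outside these events, the rule stops at one of at most three grid points in $(\tau/4,2\tau)$. By (A.8) and (A.9), each of the corresponding estimators has risk at most $Cr_n(\tau)$. The loss is bounded by 1, so adding these risks and the exceptional probabilities completes the proof. ∎

### Preliminaries for the Lower Bounds

From now on the $Z_i$ are uniform on $[0,n]$ and the errors are normal. Let $U_{lkh}$ be independent variables, also independent of the design and errors, with density proportional to $(1-x^2)^4$ on $[-1,1]$. Define the random function

$$M_0(z)=a_0\sum_{l\ge1}\sum_{k\in\mathbb Z}\sum_{h=0}^{s}2^{-l(s+1/2)}\,U_{lkh}\,(2^lz-k)^h\varphi(2^lz-k).$$

Level $l$ contributes at most $Ca_02^{-l/2}$ to the $s$th derivative. Fix $a_0>0$ so small that $\sup|M_0^{(s)}|\le1/2$ always, and that $2a_0\sup|\varphi^{(s)}|\le1/2$. Write $\mathbf M_0$ for the vector of values $M_0(Z_i)$.

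For a given $i$, let $d_j$ be the smaller of 1 and the distance from $Z_i$ to its $j$th nearest neighbor. Put

$$\beta_i=d_1\cdots d_s\,d_{s+1}^{1/2}.$$

The first lemma shows that $M_0$ has freedom of order $\beta_i$ at all the $Z_i$ simultaneously.

**Lemma 1.** *Given the design, $\mathbf M_0=\boldsymbol\Phi\mathbf U+\mathbf M'$, where $\boldsymbol\Phi$ is a matrix, $\mathbf U$ consists of finitely many of the $U_{lkh}$, and $\mathbf M'$ is independent of $\mathbf U$. There is a matrix $\mathbf G$ of operator norm at most $C$ such that $\boldsymbol\Phi\mathbf G=\operatorname{diag}(\beta_1,\dots,\beta_n)$.*

*Proof.* Assign a pair $(l,k)$ to each $i$ as follows. Let $l\ge1$ be the smallest integer with $2^{1-l}\le d_{s+1}$, so that $2^{-l}\asymp d_{s+1}$. Choose $k$ with $\varphi(2^lZ_i-k)^2\ge1/2$. Let $\mathbf U$ contain the coefficients belonging to all assigned pairs.

Put $y_j=2^lZ_j-k$. Every other design point with $|y_j|<1$ is at distance less than $d_{s+1}$ from $Z_i$, so there are at most $s$ of them. With the product taken over those points, consider

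$$\frac{\varphi(y)}{\varphi(y_i)}\prod_j\frac{y-y_j}{y_i-y_j},\qquad y=2^lz-k .$$

This function equals 1 at $Z_i$ and 0 at all other design points. It is a linear combination of the functions multiplying $U_{lk0},\dots,U_{lks}$ in $M_0$. Its coefficient vector has norm at most

$$C\,2^{l(s+1/2)}\prod_{j=1}^s(d_{s+1}/d_j)\le C/\beta_i .$$

Take $\beta_i$ times this vector as column $i$ of $\mathbf G$. Columns assigned to different pairs are orthogonal, and at most $s+1$ columns share a pair. The operator norm is therefore bounded. ∎

Let TV denote total variation distance, and put $w_i=1/\max(\beta_i,\tau)$.

**Lemma 2.** *Fix the design. Let $\boldsymbol\Gamma_0$ and $\boldsymbol\Gamma_1$ be nonnegative definite, and put $\boldsymbol\Delta=\boldsymbol\Gamma_1-\boldsymbol\Gamma_0$. For $t=0,1$, let $\Pi_t$ be the law of $\mathbf M_0+\tau\boldsymbol\varepsilon+\boldsymbol\xi_t$, where $\boldsymbol\xi_t\sim N(0,\boldsymbol\Gamma_t)$ and the three terms are independent. Then*

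$$\mathrm{TV}(\Pi_0,\Pi_1)^2\le C\sum_iw_i^4\sum_j\Delta_{ij}^2 .$$

*Proof.* Adding an independent vector cannot increase the distance, so we may omit $\mathbf M'$. Stack $\mathbf U$ and $\boldsymbol\varepsilon$ into a vector $\mathbf V$, with product density $\pi=\prod_j\pi_j$, and let $\boldsymbol\Psi=(\boldsymbol\Phi,\tau\mathbf I)$.

Let $\mathbf e_i$ be the $i$th unit vector. Define column $i$ of $\mathbf H$ to be $w_i(\mathbf G\mathbf e_i,\mathbf 0)$ if $\beta_i\ge\tau$, and $w_i(\mathbf 0,\mathbf e_i)$ otherwise. Then $\boldsymbol\Psi\mathbf H=\mathbf I$, and $\mathbf H$ is a matrix of bounded operator norm times $\operatorname{diag}(w_i)$. Thus $\boldsymbol\Lambda=\mathbf H\boldsymbol\Delta\mathbf H^T$ satisfies $\boldsymbol\Psi\boldsymbol\Lambda\boldsymbol\Psi^T=\boldsymbol\Delta$ and

$$\sum_{j,k}\Lambda_{jk}^2\le C\sum_{i,j}w_i^2w_j^2\Delta_{ij}^2\le C\sum_iw_i^4\sum_j\Delta_{ij}^2 .$$

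For $0<t<1$, let $\boldsymbol\xi_t$ be centered normal with covariance $\boldsymbol\Gamma_0+t\boldsymbol\Delta$. Let $\zeta$ be smooth and compactly supported, with $|\zeta|\le1$. Differentiating in the Gaussian covariance and then integrating by parts twice in $\mathbf V$, we find that

$$
\begin{aligned}
\frac{d}{dt}E\zeta(\boldsymbol\Psi\mathbf V+\boldsymbol\xi_t)
&=\frac12E\sum_{j,k}\Lambda_{jk}\frac{\partial^2\zeta(\boldsymbol\Psi\mathbf V+\boldsymbol\xi_t)}{\partial V_j\,\partial V_k}\\
&=\frac12E\Big\{\zeta(\boldsymbol\Psi\mathbf V+\boldsymbol\xi_t)\sum_{j,k}\Lambda_{jk}\frac{\partial_j\partial_k\pi(\mathbf V)}{\pi(\mathbf V)}\Big\}.
\end{aligned}
$$

For both the normal density and the density of $U_{lkh}$, the variables $\pi_j'/\pi_j$ and $\pi_j''/\pi_j$ have mean 0 and finite variance. By independence, the variables $\partial_j\partial_k\pi/\pi$, $j\le k$, are orthogonal and have bounded second moments. The derivative is therefore at most $C(\sum\Lambda_{jk}^2)^{1/2}$ in absolute value. Integrate over $t$ and take the supremum over $\zeta$. ∎

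For $\delta,t>0$, define $I(\delta,t)=\delta$ if $\delta\le t$, and $I(\delta,t)=t\log^p(e\delta/t)$ otherwise. This function is nondecreasing in $\delta$, and $\min(\delta,t)\le I(\delta,t)\le C\delta$.

**Lemma 3.** *For $t>0$ and $0<\delta\le1/2$,*

$$E\min(1,t/\beta_i)^4\le CI(1,t),\qquad E\{1_{\{d_1<2\delta\}}\min(1,t/\beta_i)^4\}\le CI(\delta,t).$$

*Proof.* Let $\mu$ be Lebesgue measure on $[0,1]$ plus a unit mass at 1. On the event that exactly $j$ of $d_1,\dots,d_{s+1}$ are less than 1, their joint density given $Z_i$ is at most $n^j(2/n)^j$. Hence the law of $(d_1,\dots,d_{s+1})$ is at most $C$ times the product measure $\mu^{s+1}$.

Put $\rho=d_2\cdots d_sd_{s+1}^{1/2}$. Integration over $d_1$ bounds the second expectation by $C\int\min(\delta,t/\rho)\,d\mu^{s}$. It bounds the first by the same expression with $\delta=1$.

If $\delta\le t$, this is at most $C\delta$. Otherwise, for $0<\omega\le1$,

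$$\int\min(\delta,t/\rho)\,d\mu^s\le\delta^\omega t^{1-\omega}\int\rho^{\omega-1}\,d\mu^s\le3t(\delta/t)^\omega(2/\omega)^p .$$

Take $\omega=1/\log(e\delta/t)$. ∎

### Proof of Theorem 2

Write $\tau=\tau_0$ and $r=r_n(\tau)$. Put $\gamma=c_1\min(1,r)^{1/2}$, where the constant $c_1\in(0,1)$ will be chosen small. The constants $C$ below do not depend on $c_1$. We compare two mixtures of models in $\mathcal P_0(L)$:

- under $P_0$, the mean is $M_0$ and the variance is $(1+\gamma)\tau^2$;
- under $P_1$, the mean is $M_0+M_1$ and the variance is $\tau^2$.

The function $M_1$ is specified below. No number has relative error less than $\gamma/4$ for both variances. The two average risks therefore sum to at least $(\gamma/4)^2\{1-\mathrm{TV}(P_0,P_1)\}$, and it suffices to prove that $\mathrm{TV}(P_0,P_1)\le Cc_1$. This distance is the expectation of the conditional distance given the design.

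*Case 1: $\tau\ge n^{1/4}$ or $\tau\le n^{-1/2}$.* Take $M_1=0$. Apply Lemma 2 with $\boldsymbol\Gamma_0=\gamma\tau^2\mathbf I$ and $\boldsymbol\Gamma_1=\mathbf 0$. Because $\tau w_i=\min(1,\tau/\beta_i)$, Lemma 3 gives

$$\mathrm{TV}(P_0,P_1)^2\le C\gamma^2nI(1,\tau).$$

For $\tau\ge n^{1/4}$, we have $nI(1,\tau)=1/r$. For $\tau\le n^{-1/2}$, we have $\tau_*\ge n^{-1/5}\ge\tau^{2/5}$. Hence $\log(e/\tau)\le C\log(e\tau_*/\tau)$, and $nI(1,\tau)\le C/r$. In both ranges the distance is at most $Cc_1$.

*Case 2: $n^{-1/2}<\tau<n^{1/4}$.* Here $r\le n^{-1/2}$. We add fine random oscillations that imitate noise, a device used by Wang, Brown, Cai, and Levine (2008) and by Shen et al. (2020). Define $\delta$ by $a_0^2\delta^{2s}=\gamma\tau^2$, and let

$$M_1(z)=a_0\delta^s\sum_k\eta_k\varphi(z/\delta-k),$$

where the $\eta_k$ are independent symmetric signs. Then $\sup|M_1^{(s)}|\le1/2$, and $\delta^{4s}=c_1^2a_0^{-4}r\tau^4$.

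If $\tau\ge\tau_*$, then $r\tau^4=(nr)^{-4s}$, and so $\delta\le1/(2nr)$ for small $c_1$. If $\tau<\tau_*$, then $r\tau^4\le\tau^3/n\le\tau_*^{4s}$, and so $\delta\le\tau_*/2$ for small $c_1$. In either event,

$$\delta\le1/2,\qquad nI(\delta,\tau)\le C/r. \tag{A.10}$$

Write the vector of values $M_1(Z_i)$ as $\boldsymbol\Xi\boldsymbol\eta$, omitting zero columns of $\boldsymbol\Xi$. Let $P_2$ be obtained from $P_1$ by replacing the signs with standard normal variables.

*Distance from $P_0$ to $P_2$.* Apply Lemma 2 with $\boldsymbol\Gamma_0=\gamma\tau^2\mathbf I$ and $\boldsymbol\Gamma_1=\boldsymbol\Xi\boldsymbol\Xi^T$. Because $\sum_k\varphi(z-k)^2=1$, the diagonal of $\boldsymbol\Delta$ vanishes. Its other entries are at most $\gamma\tau^2$ in absolute value and vanish unless $|Z_i-Z_j|<2\delta$. If $n_i$ is the number of other design points at distance less than $2\delta$ from $Z_i$, then

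$$\mathrm{TV}(P_0,P_2)^2\le C\gamma^2\sum_iE\{n_i\min(1,\tau/\beta_i)^4\}.$$

Now

$$n_i\le s\,1_{\{d_1<2\delta\}}+n_i(n_i-1)\cdots(n_i-s).$$

The last term has expectation at most $(4\delta)^{s+1}$. Since $\delta^s\le\tau/a_0$, this is at most $C\min(\delta,\tau)\le CI(\delta,\tau)$. Lemma 3 and (A.10) yield

$$\mathrm{TV}(P_0,P_2)^2\le C\gamma^2nI(\delta,\tau)\le Cc_1^2 .$$

*Distance from $P_1$ to $P_2$.* First let $\eta$ be a symmetric sign and $\xi$ an independent standard normal variable. The first three moments of $\eta$ and $\xi$ agree, and $(E\eta^j-E\xi^j)^2\le j!$ for all $j$. The $N(0,1+x^2)$ density is at least $(1+x^2)^{-1/2}$ times the standard normal density.

Expansion in Hermite polynomials thus shows that, for $0\le x\le1/2$, the chi-squared divergence of the law of $x\eta+\xi$ from $N(0,1+x^2)$ is at most

$$(1+x^2)^{1/2}\sum_{j\ge4}x^{2j}(E\eta^j-E\xi^j)^2/j!\le Cx^8 .$$

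The squared Hellinger distance is at most this divergence and is also bounded by a constant. It is therefore at most $Cx^8$ for all $x\ge0$.

Now fix the design, and let $\bar{\boldsymbol\Xi}$ be $\boldsymbol\Xi$ with its columns $\boldsymbol\Xi_k$ scaled to unit length. Columns whose indices have the same parity are orthogonal, so $2\mathbf I-\bar{\boldsymbol\Xi}\bar{\boldsymbol\Xi}^T$ is nonnegative definite. We may therefore represent $\boldsymbol\varepsilon$ as $2^{-1/2}\bar{\boldsymbol\Xi}\boldsymbol\xi$ plus an independent normal vector, with $\boldsymbol\xi$ standard normal.

Put $x_k=2^{1/2}\|\boldsymbol\Xi_k\|/\tau$. Under both $P_1$ and $P_2$, the response vector equals

$$2^{-1/2}\tau\,\bar{\boldsymbol\Xi}\,(x_k\eta_k+\xi_k)_k$$

plus an independent vector having the same law in the two cases. Squared Hellinger distance is subadditive over independent coordinates, so the squared conditional total variation distance is at most $C\sum_kx_k^8$.

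Let $m_k$ count the design points with $|Z_i/\delta-k|<1$. Then $x_k^2\le2\gamma m_k$. Each $m_k$ is binomial with mean at most $2\delta\le1$, so $Em_k^4\le CEm_k$. Also, $\sum_km_k\le2n$. It follows that

$$\mathrm{TV}(P_1,P_2)^2\le Cn\gamma^4\le Cc_1^4nr^2\le Cc_1^4 .$$

The triangle inequality completes Case 2. ∎

### Proof of Theorem 3

Write $\tau=\tau_0$, and put

$$Q=\max(1,n/\tau^4),\qquad t=\{Q\log^p(eQ)\}^{-1/5}\le1 .$$

For $\tau\le n^{1/4}$,

$$t^4/\tau^4\asymp\{nt\log^p(e/t)\}^{-1}\asymp r_n^+(\tau). \tag{A.11}$$

For larger $\tau$ we have $t=1$. The second and third expressions then equal $1/n$, and the first is smaller.

*Upper bound.* Use the uniform kernel with $\delta=2^{-ps}t$ and $b=2^{-p}t^{1/s}$. The estimator is nonnegative quadratic, (3) holds, and $N\asymp nt\log^p(e/t)$. The last assertion of Proposition 1 bounds its risk by $C\{r_n^+(\tau)+r_n^+(\tau)^2\}$, uniformly over $\sigma_0\le\sigma\le2\sigma_0$. The risk is also at most 1, which gives the required bound.

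*Lower bound.* Take the mean to be $M_0$ and the variance to be $\tau^2$. Let $\mathcal E=\mathbf Y^T\mathbf A\mathbf Y/\tau^2-1$, and let $E_Z$ and $\operatorname{var}_Z$ denote moments given the design.

By Lemma 1, for every vector $\mathbf y$,

$$\|\operatorname{diag}(\beta_i)\mathbf y\|=\|\mathbf G^T\boldsymbol\Phi^T\mathbf y\|\le C\|\boldsymbol\Phi^T\mathbf y\| .$$

Thus the conditional covariance matrix of $\mathbf M_0$ dominates $c\operatorname{diag}(\beta_i^2)$. Because $\mathbf A$ is nonnegative definite with trace 1,

$$E_Z\mathcal E\ge c\tau^{-2}\sum_iA_{ii}\beta_i^2 .$$

Conditioning further on $M_0$ and using normality of the errors gives

$$\operatorname{var}_Z\mathcal E\ge2\operatorname{tr}\mathbf A^2\ge2\sum_iA_{ii}^2\ge2/n .$$

By Lemma 3 and Markov's inequality, with probability at least $1/2$ there are at most $Cnt\log^p(e/t)$ indices with $\beta_i\le t$. Consider this event. If those indices carry at least half of the trace, then Cauchy–Schwarz gives $\operatorname{var}_Z\mathcal E\ge c/\{nt\log^p(e/t)\}$. Otherwise $E_Z\mathcal E\ge ct^2/\tau^2$. Using (A.11) when $\tau\le n^{1/4}$, and the bound $2/n$ otherwise, we conclude that $E_Z\mathcal E^2\ge cr_n^+(\tau)$ with probability at least $1/2$.

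It remains to allow for the truncation of the loss. Whittle (1960) showed that, for independent centered variables $V_j$ with uniformly bounded eighth moments, the fourth central moment of a symmetric form $\sum a_{jk}V_jV_k$ is at most $C(\sum a_{jk}^2)^2$. For the variables $U_{lkh}$ and $\varepsilon_i$, whose squares are nondegenerate, the variance of such a form is at least $c\sum a_{jk}^2$.

Apply these facts to partial sums of the uniformly convergent series for $M_0$, and pass to the limit. This gives $E_Z\mathcal E^4\le C(E_Z\mathcal E^2)^2$. By the Paley–Zygmund inequality, $\mathcal E^2\ge E_Z\mathcal E^2/2$ with conditional probability at least $c$. Hence

$$E\min(1,\mathcal E^2)\ge c\min\{1,r_n^+(\tau)\}.$$

The left side is an average of risks over models in $\mathcal P_0(L)$, so it is at most their supremum. ∎

## REFERENCES

Aronow, P. M., and Lopatto, P. (2026), "Nearly-Minimax Variance Estimation Under Rough Random Design," arXiv:2607.13170.

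Bickel, P. J., and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā,* Ser. A, 50, 381–393.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026), "Improved Variance Estimation in Homoskedastic Nonparametric Random-Design Regression via a Two-Scale Approach," arXiv:2609.08783.

Gasser, T., Sroka, L., and Jennen-Steinmetz, C. (1986), "Residual Variance and Residual Pattern in Nonlinear Regression," *Biometrika,* 73, 625–633.

Giné, E., and Nickl, R. (2008), "A Simple Adaptive Estimator of the Integrated Square of a Density," *Bernoulli,* 14, 47–61.

Hall, P., and Marron, J. S. (1990), "On Variance Estimation in Nonparametric Regression," *Biometrika,* 77, 415–419.

Müller, U. U., Schick, A., and Wefelmeyer, W. (2003), "Estimating the Error Variance in Nonparametric Regression by a Covariate-Matched U-Statistic," *Statistics,* 37, 179–188.

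Rice, J. (1984), "Bandwidth Choice for Nonparametric Regression," *The Annals of Statistics,* 12, 1215–1230.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman,* Institute of Mathematical Statistics, pp. 335–421.

Ruppert, D., Sheather, S. J., and Wand, M. P. (1995), "An Effective Bandwidth Selector for Local Least Squares Regression," *Journal of the American Statistical Association,* 90, 1257–1270.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020), "Optimal Estimation of Variance in Nonparametric Regression With Random Design," *The Annals of Statistics,* 48, 3589–3618.

Tong, T., and Wang, Y. (2005), "Estimating Residual Variance in Nonparametric Regression Using Least Squares," *Biometrika,* 92, 821–830.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008), "Effect of Mean on Variance Function Estimation in Nonparametric Regression," *The Annals of Statistics,* 36, 646–664.

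Whittle, P. (1960), "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and Its Applications,* 5, 302–305.
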